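# Memorization kinetics make the task diversity threshold for in-context learning quadratic in context length

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Reddy explain the transition from memorization to in-context learning (ICL) as a race between an attention head and a multi-layer perceptron (MLP). Their theory predicts a task diversity threshold $K^*\sim N^{1/\nu}$ at context length $N$. It rests on Taylor expansions, and the memorization exponent $\nu$ has to be measured. Here we analyze the exact joint gradient flow of their minimal model, in the limit of orthogonal items for which the theory was formulated. We prove an acquisition criterion for an arbitrary memorizer and correct the constant in the acquisition time. We then derive the exponent. Every ReLU or leaky-ReLU MLP with at least three layers loses the race once $K$ exceeds a constant multiple of $N^2$. Under explicit conditions on the initial weights, three-layer MLPs win it below another multiple of $N^2$, and ICL is then never acquired. Thus $\nu=1/2$ for these networks. For a leaky-ReLU layer followed by linear layers, the transition is sharp and we determine its constant for almost every initialization of the upper layers. With only two layers there is no threshold.

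## 1 Introduction

A transformer trained on a finite collection of tasks can store the answers in its weights (in-weights learning, IWL) or read them from its context (ICL). Its choice changes abruptly as the number of tasks grows (Chan et al., 2022; Kirsch et al., 2022; Raventós et al., 2023).

Nguyen & Reddy (2024) trace this change to the speeds at which two sub-circuits learn. Let $c_1(t)$ be the mean error probability of the MLP on $K$ items, and let $I_K(t)=2\int_0^t c_1$. They argue that ICL is acquired when

$$I_K(\infty)>N\sqrt{2\pi}\,e^{-\beta_0},\tag{1}$$

where $\beta_0$ is the initial attention strength. They measure $I_K(\infty)\sim K^\nu$ with $\nu\approx0.7$ and infer $K^*\sim N^{1/\nu}$. Two gaps remain. First, (1) comes from an expansion near initialization, with one further term dropped. Second, both the finiteness of $I_K(\infty)$ and its scaling are empirical inputs, for which the authors know of no theory.

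Later work supports the kinetic picture. Gibson et al. (2026) move the threshold by changing the speeds of individual circuits. Musat et al. (2026) show how IWL deprives an induction head of gradient in attention-only models. Nguyen et al. (2026) measure further memorization scaling laws. Thresholds have also been derived from statistical considerations, for linear attention (Lu et al., 2024) and for topic models (Cagnetta & Christensen, 2026). To our knowledge, the kinetic threshold has not been proved, and its exponent has not been derived from the dynamics of an MLP.

**Contributions and outline.** We first reduce the head exactly to two equations, valid for any memorizer, and obtain a rigorous and corrected form of (1) (Theorem 1). Our main result, Theorem 2, derives the laws $I_K(\infty)\asymp\sqrt K$ and $K^*\asymp N^2$, with a sharp constant for one family of networks. We then show that the threshold requires depth three, and that $\nu\ge1/2$ in every input dimension. Section 4 relates these results to the published experiments. All proofs are in the Appendix.

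Several of our tools come from the theory of deep networks. The conservation laws are those of Du et al. (2018) and Arora et al. (2018), and the orthogonal example follows Saxe et al. (2014). Changes of time based on the loss appear in Moroshko et al. (2020). Kumar & Haupt (2024) describe early training as gradient ascent on a correlation function. Preserved signs of weights are used by Tachet et al. (2018), Boursier et al. (2022) and Chatterjee (2022). Dana et al. (2025) find convergence rates between $1/K$ and $1/\sqrt K$ for two-layer regression on orthogonal data. The loss decay $1/(t(\log t)^{2-2/L})$ of Lyu & Li (2020) is integrable exactly when the depth $L$ exceeds two, which anticipates the role of depth below. Their rate applies after the data have been fitted, whereas we need to control the entire trajectory as $K$ grows.

## 2 Task formulation

The dataset consists of orthonormal items $x_1,\dots,x_K$ with labels $y_i=\pm1$. A context contains one copy of the target and $n=N-1$ other items with independent fair labels. The network adds the MLP logit $\phi(x_i)$ to the logit of an attention head with parameters $w,\beta$. Write

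$$m_i=y_i\phi(x_i),\qquad E=e^\beta,\qquad Z=E+n,\qquad A=\frac{E+S}{Z},$$

where $S$ is a sum of $n$ independent fair signs. With $\ell(z)=\log(1+e^{-z})$, the loss is

$$\mathcal L=\frac1K\sum_{i=1}^K\mathbb E\,\ell(m_i+wA).\tag{2}$$

This is the loss in Appendix A.1 of Nguyen & Reddy (2024), before their Gaussian and Taylor approximations. All parameters follow gradient flow on (2), with $w(0)=w_0\ge0$ and $\beta(0)=\beta_0$.

The MLP has weights $W_1,\dots,W_L$ and no biases. Each hidden layer applies $\psi_\alpha$ for some slope $\alpha\in[0,1]$, where $\psi_\alpha(z)=z$ for $z\ge0$ and $\psi_\alpha(z)=\alpha z$ for $z<0$. Let $h_i=W_1x_i$ and $H=(h_1,\dots,h_K)$.

At a kink, backpropagation may use any slope in $[\alpha,1]$. A gradient flow is an absolutely continuous curve whose velocity lies almost everywhere in the convex hull of the resulting negative gradients. Our results hold for every such curve.

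Let $\sigma$ be the logistic function. Define

$$r_i=\mathbb E\,\sigma(-m_i-wA),\qquad \bar r=\frac1K\sum_ir_i,\qquad s(t)=\int_0^t\bar r\,dt',\qquad s_\infty=s(\infty).$$

We call $s$ the *clock*. For an MLP trained alone ($w\equiv0$), $2s(t)=I_K(t)$.

We say that ICL is *acquired* at the first time $t_{\rm ICL}$ at which $e^\beta\ge3n$. From then on $A\ge1/2$ in every context and $w$ increases, so the head labels every context correctly.

ICL accuracy is the accuracy of the whole network on novel items with fresh labels. These items are orthonormal, are orthogonal to the training items, and satisfy $\|W_1(0)x\|\le1$.

## 3 Results

### 3.1 A single clock governs ICL acquisition

For $c\in[0,1]$, let $\tau_c$ be the blow-up time of

$$\frac{dw}{du}=e^\beta-cw,\qquad\frac{d\beta}{du}=we^\beta,\qquad (w,\beta)(0)=(w_0,\beta_0).\tag{3}$$

This time is finite. Write $\tau=\tau_{1/2}$.

**Theorem 1.** *Fix $w_0\ge0$, $\beta_0$ and $\epsilon>0$. There are $C,N_0,\delta>0$ such that the following hold for all $N\ge N_0$, all $K$, and arbitrary continuous margins $m_i(t)$.*

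*(a) We have $w,\beta\le C$ while $s\le(\tau_0-\epsilon)N$. If the clock reaches $(\tau_1+\epsilon)N$, then ICL has been acquired.*

*(b) Let $s_1\le(\tau-\epsilon)N$. If $\max_i|m_i|\le\delta$ on the clock interval $[0,s_1]$, outside a set of measure at most $\delta N$, then $w,\beta\le C$ on that interval.*

*(c) Suppose that, as $N\to\infty$, the clock reaches $(\tau+\epsilon)N$ and $\max_i|m_i|=o(1)$ uniformly until then. Then ICL is acquired within this interval, $w(t_{\rm ICL})\to\infty$, and*

$$t_{\rm ICL}=(2\tau+o(1))N.$$

For $w_0=0$ we have $2\tau_0=\sqrt{2\pi}e^{-\beta_0}$. The constant in (1) therefore gives a valid necessary condition. It does not give the acquisition time, because $\tau>\tau_0$. At $w_0=\beta_0=0$, numerical integration of (3) gives $2\tau\approx2.74$, compared with $\sqrt{2\pi}\approx2.51$. The proofs do not use this numerical value.

### 3.2 The memorization scaling law and the task diversity threshold

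Let $N,K\to\infty$ with $\sqrt K/N\to\kappa\in[0,\infty]$. We fix the depth $L\ge3$, the widths, the slopes, $w_0$, $\beta_0$ and the initial upper layers $W_2(0),\dots,W_L(0)$. Put $\rho_0=\max_{l\ge2}\|W_l(0)\|_{\rm op}>0$.

We assume $\|H(0)\|_F\to0$. First-layer entries of variance $O(1/D)$ have this property when the input dimension $D$ is sent to infinity first, as in the original theory.

There are two outcomes of interest.

- The network **generalizes** if $t_{\rm ICL}=(2\tau+o(1))N$, all margins $m_i$ are $o(1)$ until that time, and the ICL accuracy at that time is $1$ for large $N$.
- The network **memorizes** if, for large $N$, every $m_i(t)\to\infty$ as $t\to\infty$, ICL is never acquired, and the ICL accuracy is at most $\frac12+O(N^{-1/2})$ at all times.

For $L=3$, write $V=W_2$ and $a=W_3^\top$, and use the same slope $\alpha$ in both hidden layers. Call the initialization *admissible* if $|a_k|\ge\|V_{k\cdot}\|$ for all $k$ and one of the following holds.

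- **Leaky ReLU ($0<\alpha\le1$).** For some column $j$, the products $a_kV_{kj}$ are all positive or all negative.
- **ReLU ($\alpha=0$).** The vector $a$ has entries of both signs, and there are signs $\epsilon_j$ with $\epsilon_ja_kV_{kj}>0$ for all $j,k$. In each row of $V$, the positive entries sum to more than four times the absolute sum of the negative entries. The entries of $H(0)$ are positive and within a factor of two of one another.

Neither condition involves the labels. If $V\in\mathbb R^{d_2\times d_1}$ has i.i.d. centered Gaussian entries and $a_k=\pm\|V_{k\cdot}\|$ with independent signs, the leaky condition holds with probability $1-(1-2^{1-d_2})^{d_1}$. The ReLU condition contains a nonempty open set, for example around $a=(2,-2)^\top$ and $V=\begin{pmatrix}1&-0.1\\-0.1&1\end{pmatrix}$.

**Theorem 2.**

*(a) (All MLPs.) Let $\Gamma_-=1/((L-2)\rho_0^{L-2})$. Then $\liminf s_\infty/\sqrt K\ge\Gamma_-$, and the network generalizes if $\kappa\Gamma_->\tau$.*

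*(b) (Three layers.) For an admissible initialization, $\limsup s_\infty/\sqrt K\le\Gamma_+$ for a finite constant $\Gamma_+$, and the network memorizes if $\kappa\Gamma_+<\tau_0$. In the leaky case one may take $\Gamma_+=\pi/(2\alpha^2\|V_{\cdot j}(0)\|)$.*

*(c) (Sharp threshold.) Let $\phi(x)=W_L\cdots W_2\,\psi_\alpha(W_1x)$ with $0<\alpha\le1$. Assume that $H(0)=0$, that $W_L(0)\cdots W_2(0)\ne0$, and that the fraction of positive labels tends to $1/2$. Let $T$ be the blow-up time of gradient ascent on*

$$\Phi(\zeta,W_2,\dots,W_L)=W_L\cdots W_2\,\zeta,$$

*started from $\zeta=0$ and the initial upper layers. Then $T<\infty$. Set*

$$K^*=\frac{1+\alpha^2}{2}\Big(\frac{\tau}{T}\Big)^2N^2.\tag{4}$$

*The network generalizes if $\lim K/K^*>1$ and memorizes if $\lim K/K^*<1$.*

*For the MLP trained alone, $I_K(\infty)\asymp\sqrt K$ in case (b), and $I_K(\infty)/\sqrt K\to2T\sqrt{2/(1+\alpha^2)}$ in case (c).*

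Parts (a) and (b) place the transition within a constant factor of $N^2$ for networks with two nonlinear hidden layers. Part (c) locates it to a factor $1+o(1)$, at every width and every depth $L\ge3$. For example, take $L=3$ with $W_2(0)$ orthogonal and $\|W_3(0)\|=1$. Then $T=\pi/2$ and

$$K^*=\frac{2(1+\alpha^2)\tau^2}{\pi^2}\,N^2.$$

The square root has a simple origin. Each item receives a fraction $1/K$ of the gradient, so $H$ moves at speed $K^{-1/2}$ in Frobenius norm. Once $H$ has moved by order one, the layers amplify one another. With three or more layers, this feedback diverges at a finite clock reading, which the infinite training run only approaches.

### 3.3 Two layers do not produce a threshold

**Proposition 3.** *If $L\le2$, then $s_\infty=\infty$ for every initialization, with or without the head. With the head, ICL is acquired for every $K$ once $N\ge N_0(w_0,\beta_0)$.*

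Nguyen and Reddy identify a divergent $I_K$ with a failure to memorize the dataset. Proposition 3 shows that these are different properties: for two layers, $I_K$ diverges even when every label is fitted.

### 3.4 The memorization exponent is at least one half in every dimension

**Proposition 4.** *Train an MLP with activation $\psi_\alpha$ alone, on any inputs with $K^{-1}\sum_i\|x_i\|^2\le B^2$ and independent fair labels. Suppose $\|W_l(0)\|_F\le R$ for all $l$. With probability at least $1-\delta$,*

$$I_K(\infty)\ge\frac{\delta\sqrt K}{C(L,R,B)}.$$

## 4 Comparison with experiments

We report no new experiments. The measurements below are those of Nguyen & Reddy (2024).

**Acquisition time.** They observe a median $t_{\rm ICL}$ linear in $N$. Theorem 1(c) proves linear scaling in the minimal model and gives its coefficient.

**Depth.** They observe a finite $I_K(\infty)$ for a three-layer MLP. By Theorem 2(b) and Proposition 3, three is the smallest depth at which this is possible in our setting.

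**The exponent.** Their value $\nu\approx0.7$ was measured at $D=63$ with $K\gg D$, where the items are far from orthogonal. It is consistent with Proposition 4. Theorem 2 does not apply in that regime, and we do not derive the value $0.7$.

## 5 Conclusion

In the orthogonal limit of the minimal model, the head needs a clock reading of order $N$. The deep MLPs of Theorem 2(b,c) memorize within a clock reading of order $\sqrt K$. Comparing the two proves the kinetic transition and puts it at $K^*\asymp N^2$.

The generalization half of this result holds for all the MLPs considered, while the memorization half needs conditions on the initialization. For ReLU, some condition is necessary. At fixed first-layer width $d_1$, a Gaussian initialization leaves each item with no active unit with probability $2^{-d_1}$, and such an item is never memorized. The memorization half remains open for wide ReLU networks with Gaussian weights, as does the exponent for $K\gg D$.

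## A Appendix

Primes denote derivatives with respect to $s$ unless stated otherwise. Constants $C$ may change from line to line and never depend on $K$ or $N$.

An absolutely continuous preactivation has derivative zero almost everywhere on its zero set. The chain rule therefore holds almost everywhere for every choice of slopes, and hence for their convex combinations (see also Bolte & Pauwels, 2021). In particular, $-d\mathcal L/dt$ equals the squared speed of the parameters, so no parameter diverges in finite training time. Our differential identities and inequalities are preserved under convex combinations of velocities, so we check them for one choice of slopes.

### A.1 Exact dynamics of the head

Regard $A$ as a function of a real variable $S$, and let $g(S)=K^{-1}\sum_i\sigma(-m_i-wA(S))$. Then $\bar r=\mathbb Eg(S)$. Since $\partial_\beta A=E(n-S)/Z^2$,

$$w'=\frac{\mathbb E[g(S)A]}{\bar r},\qquad \beta'=\frac{wE}{Z^2}\,\frac{\mathbb E[g(S)(n-S)]}{\bar r}.$$

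Thus $|w'|\le1$. Also $w'>0$ at $w=0$, so $w$ stays nonnegative and $\beta$ is nondecreasing.

Let $\tilde S$ be a sum of $n-1$ fair signs, and let $U$ be independent and uniform on $[-1,1]$. Conditioning on one sign gives

$$\mathbb E[Sg(S)]=\frac n2\,\mathbb E[g(\tilde S+1)-g(\tilde S-1)]=-\frac{nw}{Z}\,c\,\bar r,$$

where

$$c=\frac1{K\bar r}\sum_i\mathbb E\Big[\frac{d\sigma}{dz}\big(m_i+wA(\tilde S+U)\big)\Big]\ge0.$$

We claim that $c\le1$. The logarithmic derivative of $g$ lies in $[-w/Z,0]$, so

$$g(\tilde S-1)-g(\tilde S+1)\le\tanh(w/Z)\,[g(\tilde S-1)+g(\tilde S+1)].$$

The bracket on the right has mean $2\bar r$, which proves the claim for $w>0$. For $w=0$, it follows from $d\sigma/dz\le\sigma(-z)$. We obtain the exact equations

$$w'=\frac1Z\Big(E-\frac{cnw}{Z}\Big),\qquad\beta'=\frac{nwE}{Z^2}\Big(1+\frac{cw}{Z}\Big),\qquad 0\le c\le1.\tag{5}$$

On bounded sets of $(w,\beta)$, equation (5) in the variable $u=s/N$ is (3), with a time-dependent $c$ and an error $O(1/N)$. On such sets $\mathbb E|A|=O(N^{-1/2})$. Hence, if $\max_i|m_i|\le\delta$,

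$$\bar r=\tfrac12+O(\delta+N^{-1/2}),\qquad c=\tfrac12+O(\delta+N^{-1/2}).\tag{6}$$

### A.2 ICL acquisition: proof of Theorem 1

**The limiting equations.** In (3), $w\ge e^{\beta_0}(1-e^{-u})$ and $d(e^{-\beta})/du=-w$. So $\beta$ diverges at a finite time, and $w$ is finite until then. Moreover,

$$\frac{d(w^2/2)}{d\beta}=1-cwe^{-\beta},\qquad\tau_c=\int_{\beta_0}^\infty\frac{e^{-\beta}}{w}\,d\beta.$$

For $c=0$ we have $w^2=w_0^2+2(\beta-\beta_0)$. For $c>0$, $w$ is strictly smaller at each $\beta>\beta_0$. This gives $\tau>\tau_0$, and $\tau_0=\sqrt{\pi/2}\,e^{-\beta_0}$ when $w_0=0$.

**The final ascent.** While $E\le3n$, equation (5) gives

$$ww'=\beta'\,\frac Zn\,\frac{1-cnw/(ZE)}{1+cw/Z},\qquad 1\le\frac Zn\le4.$$

Consequently,

$$w^2\le w_0^2+8(\beta-\beta_0).\tag{7}$$

Choose $M_0\ge\beta_0$ so that (7) implies $w\le E/4$ whenever $\beta\ge M_0$. In that range the last fraction is at least $3/5$, so $w^2\ge\beta-M_0$. Substituting in (5),

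$$\beta'\ge\frac{e^\beta}{16N}\qquad\text{for }M_0+1\le\beta\le\log3n.\tag{8}$$

Once $\beta$ reaches a level $M\ge M_0+1$, ICL is therefore acquired within a further clock interval $16Ne^{-M}$. At that moment $w^2\ge\log3n-M_0$.

**Upper comparison.** Let $(\hat w,\hat\beta)$ solve (3) with a constant $\hat c$, and fix $u_1<\tau_{\hat c}$. Put $\Delta=(w-\hat w)_++(\beta-\hat\beta)_+$. The right side of the first equation in (3) increases with $\beta$, and that of the second increases with $w$. While $\Delta\le1$ and $u\le u_1$, it follows that

$$\frac{d\Delta}{du}\le C\big(\Delta+(\hat c-c)_++1/N\big).$$

By Grönwall's inequality, $\Delta$ stays below $1$ if $N$ is large and $\int(\hat c-c)_+\,du$ is small. Taking $\hat c=0$ proves the first claim of (a). Taking $\hat c=1/2$, and using (6) outside the exceptional set, proves (b).

**Lower comparison.** Fix $M\ge M_0+1$, and choose $u_1<\tau_{\hat c}$ with $\hat\beta(u_1)=M+1$. Suppose that $\beta\le M$ on $[0,u_1]$. Then $w$ is bounded by (7), and $\tilde\Delta=(\hat w-w)_++(\hat\beta-\beta)_+$ satisfies

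$$\frac{d\tilde\Delta}{du}\le C\big(\tilde\Delta+(c-\hat c)_++1/N\big).$$

For $\hat c=1$, and for $\hat c=1/2$ under the hypothesis of (c), this gives $\tilde\Delta(u_1)=o(1)$, a contradiction. So $\beta$ reaches $M$ before the clock reads $\tau_{\hat c}N$. Taking $16e^{-M}<\epsilon$ completes (a), and shows in (c) that ICL is acquired within the stated interval.

**Training time.** Assume the hypothesis of (c). While $\beta\le M$, (6) gives $dt=(2+o(1))\,ds$. So $\beta$ reaches $M$ by time $(2\tau+o(1))N$. Afterwards $\bar r\ge\sigma(-1-w)\ge e^{-2-w}$. By (7) and (8), the remaining time is at most

$$16N\int_M^\infty\exp\Big(2+\sqrt{w_0^2+8(\beta-\beta_0)}-\beta\Big)\,d\beta.$$

The integral tends to zero as $M\to\infty$. Conversely, (b) and (6) give $t_{\rm ICL}\ge(2\tau-2\epsilon'-o(1))N$ for every $\epsilon'>0$. This proves (c). ∎

### A.3 The plateau: proofs of Theorem 2(a) and Proposition 3

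Let $p_i=r_i/(K\bar r)$, which is a probability vector. In the clock variable, the MLP weights move with velocity $\sum_ip_i\nabla m_i$. By orthonormality, $h_i$ is moved only by the $i$th term.

Put $\rho=\max(\|H\|_F,\|W_2\|_{\rm op},\dots,\|W_L\|_{\rm op})$. Backpropagation gives

$$|m_i|\le\rho^{L-1}\|h_i\|,\qquad\|h_i'\|\le p_i\rho^{L-1},\qquad\|W_l'\|_{\rm op}\le\rho^{L-2}\sum_ip_i\|h_i\|.$$

By the Cauchy–Schwarz inequality,

$$\rho'\le\|p\|_2\,\rho^{L-1}.\tag{9}$$

We will also use the following fact:

$$s_\infty<\infty\quad\Longrightarrow\quad\rho\text{ is unbounded}.\tag{10}$$

Indeed, $w\le w_0+s_\infty$. If $\rho$ were bounded as well, $\bar r$ would be bounded below and its integral would diverge.

For $L\le2$, (9) keeps $\rho$ bounded on bounded clock intervals, so $s_\infty=\infty$ by (10). Together with Theorem 1(a), this proves Proposition 3.

**Lemma 5.** *Fix $R$ and $\theta_1$, and let $K\to\infty$ with $\|H(0)\|_F\to0$. On any initial clock interval in $[0,\theta_1\sqrt K]$ on which $\rho\le R$, we have $m_i=o(1)$ and $Kp_i=1+o(1)$, uniformly in $i$ and $s$.*

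*Proof.* The function $\log\sigma$ is 1-Lipschitz, so $r_i/r_j\le e^{|m_i-m_j|}$. Since $|m_i|\le R^L$, we get $p_i\le e^{2R^L}/K$. Hence

$$\|h_i\|\le\|H(0)\|_F+\theta_1e^{2R^L}R^{L-1}/\sqrt K=o(1).$$

Thus $m_i=o(1)$, and the ratio bound now gives $Kp_i=1+o(1)$. ∎

Let $\theta=s/\sqrt K$ and fix $\theta_1<\Gamma_-$. The solution of $d\rho/d\theta=\rho^{L-1}$ from $\rho_0$ blows up at $\Gamma_-$. Choose $R$ larger than its value at $\theta_1$.

While $\rho\le R$, Lemma 5 and (9) give $d\rho/d\theta\le(1+o(1))\rho^{L-1}$. So for large $K$, $\rho<R$ whenever $\theta\le\theta_1$. By (10) the clock reaches $\theta_1\sqrt K$, which proves the bound on $s_\infty$.

If $\kappa\Gamma_->\tau$, choose $\theta_1$ with $\kappa\theta_1>\tau$. Lemma 5 then verifies the hypothesis of Theorem 1(c). Training does not change $W_1x$ for a novel item $x$, so $|\phi(x)|\le R^{L-1}$ at time $t_{\rm ICL}$. The head contributes at least $w/2\to\infty$ towards the correct label. The network therefore generalizes. ∎

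### A.4 A finite clock implies memorization

**Lemma 6.** *If $s_\infty<\infty$ and $w,\beta\le C$ at all times, then the network memorizes.*

*Proof.* Since $\bar r$ is integrable, it tends to zero along a sequence of times. As $|wA|\le C$, all $m_i$ tend to $+\infty$ along that sequence. The loss is nonincreasing, so $\mathcal L\to0$, and hence all $m_i(t)\to\infty$. The bound on $\beta$ rules out acquisition for large $N$.

On a novel target with label $y$, the logit is $\phi(x)+w(Ey+S)/Z$. Here $S$ is now the sum of the other labels, and $y$, $S$ and $\phi(x)$ are independent. The prediction can depend on $y$ only when $S$ lies in an interval of length $2E$. This event has probability $O((1+E)/\sqrt N)$. Outside it, the prediction is correct with probability $1/2$. ∎

### A.5 Three-layer networks: proof of Theorem 2(b)

By Theorem 1(a) and Lemma 6, it suffices to bound $s_\infty$. The argument works for arbitrary probability weights $p(s)$, so it applies with or without the head.

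Let $z_{ik}=\sum_jV_{kj}\psi_\alpha(h_{ij})$. Let $\mu_{ij}$ and $\lambda_{ik}$ be the slopes at $h_{ij}$ and $z_{ik}$. Then

$$a_k'=\sum_ip_iy_i\lambda_{ik}z_{ik},\qquad V_{kj}'=a_k\sum_ip_iy_i\lambda_{ik}\mu_{ij}h_{ij},\qquad h_{ij}'=p_iy_i\mu_{ij}\sum_ka_k\lambda_{ik}V_{kj}.$$

These equations conserve $a_k^2-\|V_{k\cdot}\|^2$ and $\|V_{\cdot j}\|^2-\sum_ih_{ij}^2$. In particular, $|a_k|\ge|V_{kj}|$ at all times.

For a column with $\epsilon_ja_kV_{kj}>0$ for all $k$ at initialization, set

$$v_{kj}=\epsilon_j\operatorname{sgn}(a_k(0))V_{kj},\qquad q_{ij}=\epsilon_jy_ih_{ij}.$$

While all $v_{kj}$ are positive, no $a_k$ changes sign, and

$$v_{kj}'=|a_k|\sum_ip_i\lambda_{ik}\mu_{ij}q_{ij},\qquad q_{ij}'=p_i\mu_{ij}\sum_k|a_k|\lambda_{ik}v_{kj}.\tag{11}$$

**Leaky ReLU.** Use the distinguished column and drop the index $j$. Write $q_i^-=\max(-q_i,0)$. For each $k$, (11) gives

$$v_k'\ge-|a_k|\sum_ip_iq_i^-,\qquad q_i'\ge\alpha^2p_i|a_k|v_k.$$

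Therefore

$$\tfrac12\big(\|q^-\|^2\big)'\le-\alpha^2|a_k|v_k\sum_ip_iq_i^-\le\alpha^2v_kv_k'.$$

So $\alpha^2v_k^2\ge\alpha^2v_k(0)^2-\|H(0)\|_F^2$, which is positive for large $K$. Hence the $v_k$ stay positive forever.

Let $Q=K^{-1/2}\sum_iq_i$, so that $Q^2\le\|q\|^2$. Let $\omega^2=\|v(0)\|^2-\|q(0)\|^2$. By conservation, $\|v\|^2\ge\omega^2+Q^2$. Using $|a_k|\ge v_k$ and $\sum_ip_i=1$ in (11),

$$Q'\ge\frac{\alpha^2\|v\|^2}{\sqrt K}\ge\frac{\alpha^2(\omega^2+Q^2)}{\sqrt K}.$$

Thus $\arctan(Q/\omega)$ starts at $o(1)$ and increases at rate at least $\alpha^2\omega/\sqrt K$. It cannot exceed $\pi/2$, so

$$s_\infty\le\frac{(\pi/2+o(1))\sqrt K}{\alpha^2\|V_{\cdot j}(0)\|}.$$

**ReLU.** Now (11) applies to every column. Call a pair $(i,j)$ *right* if $y_i=\epsilon_j$, and *wrong* otherwise. Write $h^+=\max(h,0)$. By (11), $h_{ij}$ is nondecreasing for right pairs and nonincreasing for wrong pairs. The quantity $\Omega=\sum_{\rm wrong}(h_{ij}^+)^2$ satisfies

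$$-\tfrac12\Omega'=\sum_{(i,j)\ \rm wrong}\ \sum_kp_i|a_k|\lambda_{ik}v_{kj}h_{ij}^+.\tag{12}$$

The negative terms in $v_{kj}v_{kj}'$ come from wrong pairs, and their absolute values all appear in (12). Hence $(v_{kj}^2)'\ge\Omega'$. Since $\Omega(0)=o(1)$, every $v_{kj}$ stays above $(1-o(1))v_{kj}(0)$ forever.

Next consider an entry $V_{kj}<0$, for which $\epsilon_j=-\operatorname{sgn}a_k$. A positive term in $v_{kj}'$ comes from an item with $y_i=\epsilon_j$ and $\lambda_{ik}>0$. Then $z_{ik}\ge0$, so

$$v_{kj}h_{ij}^+\le\sum_{j':\,V_{kj'}>0}v_{kj'}h_{ij'}^+.$$

Each pair $(i,j')$ in this sum is wrong. Comparison with (12) gives $(v_{kj}^2)'\le-\Omega'$. So each negative entry of $V$ stays within $o(1)$ of its initial value.

Now let $\operatorname{sgn}a_k=y_i$. The positive entries in row $k$ multiply right activations of item $i$, which have not decreased. The negative entries multiply wrong activations, which have not increased. The factors four and two in the admissibility condition therefore give $z_{ik}>0$ at all times. Thus $\lambda_{ik}=1$ for these $k$, and $\mu_{ij}=1$ for right pairs.

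For a fixed $j$, put

$$Q_j=K^{-1/2}\sum_{i:\,y_i=\epsilon_j}h_{ij},\qquad P_j=\sum_{i:\,y_i=\epsilon_j}p_i,\qquad\omega_j^2=\sum_{k:\,V_{kj}>0}V_{kj}(0)^2>0.$$

Conservation and the bound on the negative entries give $\sum_{k:V_{kj}>0}v_{kj}^2\ge\omega_j^2-o(1)+Q_j^2$. By (11),

$$Q_j'\ge\frac{P_j\,(\omega_j^2-o(1)+Q_j^2)}{\sqrt K}.$$

As before, $\int P_j\,ds\le(\pi/2+o(1))\sqrt K/\omega_j$. Both signs occur among the $\epsilon_j$, because $a$ has both signs and every row of $V$ has a positive entry. For two columns of opposite signs, the two values of $P_j$ sum to one. Adding their bounds gives $s_\infty\le C\sqrt K$. ∎

### A.6 The sharp threshold: proof of Theorem 2(c)

Write $b=(W_L\cdots W_2)^\top$, $\gamma^2=(1+\alpha^2)/2$ and $\theta_*=T/\gamma$. The cases $\lim K/K^*\gtrless1$ are the cases $\kappa\theta_*\gtrless\tau$.

**The limiting flow.** In this paragraph and the next, dots denote derivatives along gradient ascent on $\Phi$. Let $\Theta=(\zeta,W_2,\dots,W_L)$. Since $\Phi(0)=0$ and $\dot\Phi=\|\nabla\Phi\|^2\ge\|b\|^2$, $\Phi$ is positive at positive times. Euler's identity gives

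$$\langle\Theta,\dot\Theta\rangle=L\Phi,\qquad\dot\Phi\ge L^2\Phi^2/\|\Theta\|^2.$$

So $\Phi/\|\Theta\|^L$ is nondecreasing. After any positive time, $\|\Theta\|$ therefore grows at rate at least $\|\Theta\|^{L-1}/C$, and $T<\infty$. Each $\|W_l\|_F^2-\|\zeta\|^2$ is conserved, so $\|\zeta\|\to\infty$. Since $\dot\zeta=b$,

$$\int_0^T\|b\|^2=\infty.\tag{13}$$

For the example in Section 3.2, put $e=W_3(0)^\top$ and $f=W_2(0)^\top e$. The solution is $W_3=\eta e^\top$, $W_2=W_2(0)+(\eta-1)ef^\top$ and $\zeta=\chi f$, where $\dot\chi=\eta^2$ and $\dot\eta=\eta\chi$. Hence $\eta^2=1+\chi^2$ and $T=\pi/2$.

**Convergence on the plateau.** Define $B_i$ by $h_i=\psi_\alpha(B_i)$, coordinatewise. Then

$$B_i'=p_iy_ib,\qquad\psi_\alpha(h_i)=\psi_{\alpha^2}(B_i).$$

The first identity is immediate where $h_{ij}\ne0$. Almost everywhere on the set where $h_{ij}=0$, we have $h_{ij}'=B_{ij}'=0$. This forces $b_j=0$, because the slope is at least $\alpha>0$. So the identity holds there too.

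Given the paths of $b,w,\beta$, all items with the same label solve the same locally Lipschitz equation in training time, starting from $B_i=0$. They therefore share values $B_\pm$, $m_\pm$ and $p_\pm$.

Let $\pi_\pm$ be the label fractions and put $\xi_\pm=\pm\sqrt KB_\pm$. In the variable $\theta=s/\sqrt K$,

$$\frac{d\xi_\pm}{d\theta}=Kp_\pm b,\qquad\frac{dW_l}{d\theta}=\nabla_{W_l}\langle b,\bar\xi\rangle.$$

The gradient is taken with the following vector held fixed:

$$\bar\xi=\pi_+Kp_+\,\psi_{\alpha^2}(\xi_+)-\pi_-Kp_-\,\psi_{\alpha^2}(-\xi_-).$$

If $Kp_\pm=1$ and $\pi_\pm=1/2$, then $\xi_+=\xi_-=\xi$ and $\bar\xi=\gamma^2\xi$. The system is then gradient ascent on $\Phi$, with $\zeta=\gamma\xi$ and time $\gamma\theta$.

Fix $\theta_1<\theta_*$. We have $\|H\|_F\le\max\|\xi_\pm\|$, so $\rho$ is bounded while the trajectory stays within distance one of the limiting solution. Lemma 5 then gives $Kp_\pm\to1$. The vector field is locally Lipschitz, so Grönwall's inequality and (10) give uniform convergence on $[0,\theta_1]$. On this interval $\rho$ is bounded and all margins are $o(1)$.

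If $\kappa\theta_*>\tau$, the last paragraph of Appendix A.3 now shows that the network generalizes.

**Growth of the readout.** The quantities $\|W_l\|_F^2-\|H\|_F^2$ and $W_{l+1}^\top W_{l+1}-W_lW_l^\top$, for $l\ge2$, are conserved. We claim that they imply

$$\|H\|_F\le\|W_L\|\le C(1+\|b\|)^{1/(L-1)}.\tag{14}$$

The first inequality follows from $H(0)=0$. For the second, take any sequence of weights with these conserved values and with $\|W_L\|\to\infty$. Divide all upper layers by $\|W_L\|$. The resulting sequence is bounded, and each limit point satisfies $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ and $\|W_L\|=1$. For such weights, induction on the layers gives $\|W_L\cdots W_2\|^2=(W_LW_L^\top)^{L-1}=1$. Hence $\|b\|/\|W_L\|^{L-1}\to1$, which proves (14).

**The clock stops just after the plateau.** Assume $\kappa\theta_*<\tau$. Choose $\epsilon$ with $\kappa\theta_*<\tau-\epsilon$, and take $\delta$ from Theorem 1. Choose $\theta_2>\theta_*$ with

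$$\kappa\theta_2<\tau-\epsilon,\qquad\kappa(\theta_2-\theta_*)<\delta.$$

The margins are $o(1)$ up to every $\theta_1<\theta_*$. Theorem 1(b) therefore gives $w,\beta\le C$ whenever $\theta\le\theta_2$. We work in this range.

Define $G=\sqrt K\log(\ell(0)/\mathcal L)$. Initially $m_i=0$, $\mathbb EA=O(1/N)$ and $\mathbb EA^2=O(1/N)$. So $\mathcal L(0)\le\ell(0)+C/N$, and $G(0)\ge-C$.

Each label class has fraction at least $1/3$ and the loss is nonincreasing, so $m_\pm\ge-C$. The ratio $\sigma(-z)/\ell(z)$ is bounded below on any half-line $z\ge-C$. Thus $\bar r\ge\mathcal L/C$. Furthermore,

$$-\mathcal L'\ge\bar r\|H'\|_F^2\ge\bar r\alpha^2\|b\|^2\|p\|_2^2\ge\frac{\bar r\alpha^2\|b\|^2}{K}.$$

It follows that

$$\frac{dG}{d\theta}\ge\frac{\|b\|^2}{C}.\tag{15}$$

In the other direction, let $\bar m$ be the mean margin. Jensen's inequality and $\ell(z)\ge\ell(0)e^{-|z|}$ give

$$G\le\sqrt K\,\big(|\bar m|+wE/Z\big)\le\|b\|\,\|H\|_F+C\le C(1+\|b\|)^{L/(L-1)},$$

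where the last step uses (14). Combining this with (15), once $G$ exceeds a constant we have

$$\frac{dG}{d\theta}\ge\frac{G^{2-2/L}}{C}.$$

The exponent exceeds one because $L\ge3$. So there is a constant $G_1$ from which $G$ diverges within a $\theta$-interval shorter than $\theta_2-\theta_*$.

By (13), (15) and convergence on the plateau, we can choose $\theta_1<\theta_*$ with $G(\theta_1)\ge G_1$ for all large $N$. But $G$ is finite at every finite training time. Hence $s_\infty\le\theta_2\sqrt K$, the head is bounded at all times, and Lemma 6 shows that the network memorizes.

For the MLP trained alone, the same argument applies with $w\equiv0$ and any $\theta_2>\theta_*$. Together with convergence on the plateau, it gives $s_\infty/\sqrt K\to\theta_*$. ∎

### A.7 General inputs: proof of Proposition 4

We use Theorem 1 of Golowich et al. (2018). Consider depth-$L$ networks with a 1-Lipschitz, positively homogeneous activation and $\|W_l\|_F\le M$ for all $l$. For independent fair signs $y_i$,

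$$\mathbb E_y\sup_\phi\frac1K\sum_iy_i\phi(x_i)\le\frac{M^L(\sqrt{2L\log2}+1)}{K}\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

Take $M=2R$ and put $\Lambda=B(2R)^L(\sqrt{2L\log2}+1)$. The supremum is nonnegative. By Markov's inequality, it is at most $\Lambda/(\delta\sqrt K)$ with probability at least $1-\delta$.

Each margin is homogeneous of degree one in each layer, and $m\sigma(-m)\le m/2$ for all real $m$. On the event above, while all layer norms are at most $2R$,

$$\frac{d}{dt}\|W_l\|_F^2=\frac2K\sum_im_i\sigma(-m_i)\le\frac1K\sum_im_i\le\frac{\Lambda}{\delta\sqrt K}.$$

The norms therefore stay at most $2R$ until time $3R^2\delta\sqrt K/\Lambda$. At least three quarters of the items have $\|x_i\|\le2B$, so during this period $c_1\ge\frac34\,\sigma(-2B(2R)^L)$. Integrating proves the proposition. ∎
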